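\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Int}{int}
\newcommand{\one}{\mathbf 1}
\newcommand{\lo}{\underline\varphi}
\newcommand{\hi}{\overline\varphi}
\newcommand{\etal}{\underline\eta}
\newcommand{\etah}{\overline\eta}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title[Where does the herd go?]{Where does the herd go?\\ Jump signals and large risk aversion under relative performance concerns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Very risk averse investors who are judged purely against their peers hardly act on private signals about price jumps. We ask which portfolio they agree on. We study signal-driven equilibria of the multi-agent and mean field games of Bank and Sedrakjan, with one common stock, a common risk aversion $\alpha$, and finitely many types and signals. No two signals together may reveal the direction of a jump. As $\alpha\to\infty$, all these equilibria converge to a single herd position on each common knowledge cell, and we characterize it by a finite system. In general it is not the growth-optimal position under the common prior. If jumps take two values and are always announced by conditionally independent signals, it is given by a scalar equation in the R\'enyi or Kullback--Leibler divergences of the signals, and better signals can lower growth. For the mean field game with one type we prove two further results under full support conditions. The correlation of signals alone can place the herd anywhere strictly between the most bearish and the most bullish individual view. If a public signal is misread with a probability that vanishes subexponentially in $\alpha$, the herd settles as close to the midpoint of the solvency interval as these two views allow.
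\end{abstract}

\maketitle

\begin{description}
\item[Mathematical Subject Classification (2020)] 91G10, 91A16, 91A27
\item[Keywords] Jump signals, relative performance, herding, large risk aversion, R\'enyi divergence
\end{description}

\tableofcontents

\section{Introduction}

For an investor who is measured against her peers, the safe portfolio is the one that everybody else holds. The more risk averse she is, the less she will deviate from it on the strength of a private signal. This explains why a herd forms. It leaves open where the herd goes, because any portfolio is safe once everybody holds it.

We study this question in the model of Bank and Sedrakjan \cite{BS}, in which investors with power utility receive private signals just before the stock price jumps. Their main numerical experiments use the maximal concern parameter $\theta=1$ and show the positions taken after different signals drawing closer when the risk aversion $\alpha$ is raised. We keep $\theta=1$, give all investors the same stock and the same $\alpha$, and determine the limit of signal-driven equilibria as $\alpha\to\infty$.

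There is an obvious guess. Without signals, the growth-optimal or \emph{Kelly} position is an equilibrium for every $\alpha$. If signals are ignored in the limit, one expects to recover this position. The guess is wrong. Reactions to signals are of order $1/\alpha$, but relative wealth enters marginal utility with a power of order $\alpha$. Signals on which nobody visibly acts therefore still move everybody's portfolio. Our results are as follows.

\begin{enumerate}
\item Suppose that there are finitely many types and signals, and that no two signals together reveal the direction of a jump. Then, on each common knowledge cell, all equilibria converge to one \emph{herd position}, which is characterized by a finite system. The rate is $O(1/\alpha)$ if this position lies strictly inside the portfolio constraints (Theorems~\ref{thm:herd} and~\ref{thm:mf}).

\item Suppose that jumps take two values and are always announced by conditionally independent signals. Let $p$ be the probability that a jump goes up. Subject to the constraints, the mean field herd invests like a Kelly investor who believes this probability to be $w$, where
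\[
\log\frac{w}{1-w}=\log\frac{p}{1-p}+(1-w)D_+-wD_-.
\]
Here $D_\pm$ are the two relative entropies between the signal laws before upward and downward jumps, averaged over the population. With finitely many investors, R\'enyi divergences take their place (Theorems~\ref{thm:binary} and~\ref{thm:mf}).

\item In the mean field game with one type, let a public signal be misread with probability $\varepsilon\to0$. Under full support conditions we find the limit in every regime $\varepsilon^{1/\alpha}\to\varrho\in[0,1]$ (Theorem~\ref{thm:public}). Errors that are exponentially small in $\alpha$ can already change it. For $\varrho=1$ the limit is the median of three numbers: the lowest Kelly position across signals, the highest one, and the midpoint of the interval of solvent positions.

\item In the same game, fix what each investor's signal says about the jump, with every signal possible before every jump. By varying only the correlation between investors' signals, one obtains every herd position strictly between the lowest and the highest Kelly position (Theorem~\ref{thm:range}).
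\end{enumerate}

\medskip
\textbf{Related literature.}
Jump signals were introduced in \cite{BK}, and the preferences are those of \cite{LZ}. The games, their best responses and the existence of equilibria are due to \cite{BS}, where the effect of peers' information is studied numerically. The role of the Kelly portfolio in games of relative wealth goes back to \cite{BC}. That managers who are compared with each other may disregard private information is also well known \cite{SS,MN}. Our contribution is to locate the portfolio that they hold instead.

For beauty contests with linear best responses \cite{MS}, the analogous limit is the convention of Golub and Morris \cite{GM}. Under a common prior it equals the prior expectation of the fundamental, for every connected information structure; this rests on Samet's theorem \cite{Sam}. We borrow from \cite{GM} the device of a graph on all agents' signals. Our results show that the invariance fails in the portfolio game. The closest failure known to us is in \cite{CCL}, where the limit price of a beauty contest differs from the common ex ante expectation for preferences beyond expected utility. Our investors maximize expected utility under a common prior.

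Theorem~\ref{thm:public} is a contagion result in the spirit of \cite{Rub}, and its midpoint resembles the risk-dominant selection of \cite{CvD}. The sub- and supersolution test in Theorem~\ref{thm:herd} is modeled on the Collatz--Wielandt formulas of nonlinear Perron--Frobenius theory \cite{GG}. We do not use results from these works in the proofs.

\medskip
Section~\ref{sec:n} constructs the herd position for finitely many investors. Section~\ref{sec:mf} treats the mean field game, and Section~\ref{sec:case} draws consequences for growth and for the demand for skewness.

\section{The Multi-Agent Game}\label{sec:n}

We first recall the model and write its equilibrium conditions in a form that will also cover the mean field game. We then pass to the limit and solve the case of two jump sizes.

\subsection{Market, Signals and Preferences}

There are $n+1\ge2$ investors, a bank account with rate $r$, and one stock with
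\[
\frac{dS_t}{S_{t-}}=\kappa\,dt+\sigma\,dW_t+\int_E\eta(e)\,N(dt,de),\qquad t\in[0,T].
\]
Here $\sigma>0$, $W$ is a Brownian motion, and $N$ is an independent Poisson random measure with intensity $dt\otimes\nu(de)$, where $\nu(E)<\infty$. The essential bounds of $\eta$ satisfy $-1\le\etal<0<\etah\le\infty$, and $\eta$ has finite moments of all orders.

A position is a fraction of wealth held in the stock. Wealth stays nonnegative for positions in the \emph{solvency interval} $\Phi=[-1/\etah,-1/\etal]$. We restrict all positions to an interval
\[
I=[\lo,\hi]\subset\{0\}\cup\Int\Phi,\qquad\lo<\hi.
\]
The relative location of $x$ in $\Phi$ is $w(x)=(x+1/\etah)/|\Phi|$, where $|\Phi|$ is the length of $\Phi$.

Just before a mark $e$ moves the price, investor $i$ sees $\zeta^i(e)$. The map $\zeta^i$ takes finitely many values, and $0$ means no signal. An admissible strategy is a predictable $I$-valued field $\phi_t(z)$, evaluated at the current signal. It is \emph{signal-driven} if it depends on $z$ only. With $X^i$ denoting her wealth, investor $i$ maximizes
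\[
\frac1{1-\alpha}\,\mathbb E\Big[\big(X^i_T/\bar X^{-i}_T\big)^{1-\alpha}\Big],\qquad
\bar X^{-i}=\prod_{j\ne i}(X^j)^{1/n},\qquad\alpha>1.
\]
Throughout, an \emph{equilibrium} is a profile of signal-driven strategies, each of which is a best response among all admissible strategies.

The marginal log return of a jump is $g_x=\eta/(1+x\eta)$. It satisfies
\begin{equation}\label{eq:g}
\partial_x\log(1+x\eta)=g_x,\qquad\partial_xg_x=-g_x^2,\qquad\frac{1+y\eta}{1+x\eta}=1+(y-x)g_x.
\end{equation}
There is a constant $\Gamma$ with $|g_x|\le\Gamma|\eta|$ for $x\in I$. In particular $|g_x|\le\Gamma$ on $\{\eta<0\}$. Moreover, $g_x$ is essentially bounded, locally uniformly in $x\in\Int\Phi$. The only point of $I$ that can lie outside $\Int\Phi$ is $\lo=0$ when $\etah=\infty$. We include this case because it occurs in the experiments of \cite{BS}.

\subsection{Equilibrium Conditions and Common Knowledge}

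Let $V$ be the set of \emph{information states} $(i,z)$ with $z=0$ or $\nu(\zeta^i=z)>0$. A signal-driven profile is a vector $\pi\in I^V$. Put
\begin{equation}\label{eq:data}
m(e)=\frac1{n+1}\sum_i\delta_{(i,\zeta^i(e))},\qquad
m^0=\frac1{n+1}\sum_i\delta_{(i,0)},\qquad A=(\alpha-1)\frac{n+1}n.
\end{equation}
The probability vectors $m(e)$ and $m^0$ describe the population at a mark $e$ and between jumps. For $v\in V$ define
\begin{align}
R_v(\pi)&=\prod_{u\in V}\Big(\frac{1+\pi_u\eta}{1+\pi_v\eta}\Big)^{Am_u},\notag\\
F_v(\pi)&=m^0_v\Big(\kappa-r-\sigma^2\pi_v+A\sigma^2\big(\langle m^0,\pi\rangle-\pi_v\big)\Big)+\int m_v\,g_{\pi_v}R_v(\pi)\,d\nu.\label{eq:F}
\end{align}
The next lemma restates the best response and existence theorems of \cite{BS}. We include a short proof that also works for the mean field game.

\begin{lemma}\label{lem:foc}
Equilibria exist, and $\pi\in I^V$ is one if and only if, for all $v\in V$,
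\begin{equation}\label{eq:foc}
F_v(\pi)\ge0\ \text{ if }\pi_v>\lo,\qquad F_v(\pi)\le0\ \text{ if }\pi_v<\hi.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar\pi$ be the average no-signal position of the peers of investor $i$, and let $J(e)$ be the factor by which $\bar X^{-i}$ jumps. The functions
\[
f_z(x)=\one_{\{z=0\}}\Big((\kappa-r)x-\frac\alpha2\sigma^2x^2+(\alpha-1)\sigma^2\bar\pi x\Big)
+\frac1{1-\alpha}\int_{\{\zeta^i=z\}}\Big(\frac{1+x\eta}J\Big)^{1-\alpha}d\nu
\]
are concave. For admissible $\phi$ and $Y=(X^i/\bar X^{-i})^{1-\alpha}$, It\^o's formula gives
\[
Y_T=Y_0\,\mathcal E_T\exp\Big((1-\alpha)\int_0^T\Big(c+\sum_zf_z(\phi_t(z))\Big)dt\Big).
\]
The constant $c$ does not depend on $\phi$. The positive stochastic exponential $\mathcal E$ is a martingale, since its Brownian integrand is bounded and its jump integrand is dominated by a function in $L^2(\nu)$. Hence a signal-driven $\phi$ is a best response exactly when each $\phi(z)$ maximizes $f_z$ on $I$. For $v=(i,z)$ we have $f_z'(\pi_v)=(n+1)F_v(\pi)$, which gives \eqref{eq:foc}. The solutions of \eqref{eq:foc} are the fixed points of the continuous map $\pi\mapsto\operatorname{proj}_{I^V}(\pi+F(\pi))$, so Brouwer's theorem provides one.
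\end{proof}

The no-arbitrage condition of \cite{BS} says that one signal does not reveal the direction of a jump. We ask the same of pairs of signals.

\begin{assumption}\label{ass}
For all $u,v\in V$, possibly equal, with $\nu(m_um_v>0)>0$, both $\{\eta>0\}$ and $\{\eta<0\}$ meet $\{m_um_v>0\}$ in a set of positive measure.
\end{assumption}

Call $u$ and $v$ \emph{linked} if $m^0_um^0_v>0$ or $\nu(m_um_v>0)>0$. The connected components of this graph are the common knowledge \emph{cells}. The vector $m^0$, and almost every $m(e)$, is supported in a single cell. Thus \eqref{eq:foc} splits into one system for each cell.

The \emph{Kelly position} $k_v$ of a state is the maximizer on $I$ of expected logarithmic growth in that state. Up to a positive factor, this growth has the strictly decreasing derivative
\[
K_v(x)=m^0_v(\kappa-r-\sigma^2x)+\int m_vg_x\,d\nu.
\]
The Kelly position $k_C$ of a cell is defined in the same way from $\sum_{v\in C}K_v$. If $V$ is a single cell, $k_V$ is the usual Kelly position without signals. If all investors always see the same signal, then $\pi_v=k_v$ solves \eqref{eq:foc} for every $\alpha$.

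\subsection{Existence and Characterization of the Herd Position}\label{sec:limit}

In this subsection Assumption~\ref{ass} holds and $C$ is a cell. We first show that a herd forms.

\begin{lemma}\label{lem:spread}
There is $H<\infty$, independent of $\alpha$, such that every equilibrium satisfies
$\max_C\pi-\min_C\pi\le H/A$.
\end{lemma}

\begin{proof}
Let $a=\min_C\pi$ and $h_v=A(\pi_v-a)\ge0$. Some $h_v$ vanishes, and $C$ is finite and connected. It therefore suffices to bound $h_u$ in terms of $M$ when $u$ is linked to $v$ and $h_v\le M$.

If $\pi_v=\hi$, then $h_u\le M$. Otherwise $F_v(\pi)\le0$. On $\{m_v>0\}$,
\[
\log R_v=A\sum_{v'\in C}m_{v'}\int_a^{\pi_{v'}}g_x\,dx-A\int_a^{\pi_v}g_x\,dx.
\]
Where $\eta<0$, this is at most $\Gamma M$. Hence $F_v(\pi)\le0$ implies
\[
\sigma^2m^0_vm^0_uh_u+\int_{\{\eta>0\}}m_vg_{\pi_v}R_v\,d\nu\le c_M,
\]
with $c_M$ independent of $\alpha$. This bounds $h_u$ if $m^0_vm^0_u>0$. If not, Assumption~\ref{ass} gives $\delta>0$ and a set $B$ of positive measure on which $m_u,m_v\ge\delta$ and $\delta\le g_x\le1/\delta$ for all $x\in I$. Then $\delta^2\nu(B)\exp(\delta^2h_u-M/\delta)\le c_M$, which again bounds $h_u$.
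\end{proof}

Substituting $\pi=x+h/A$ into \eqref{eq:F} suggests the limit functions
\begin{equation}\label{eq:G}
G_v(x,h)=m^0_v\Big(\kappa-r-\sigma^2x+\sigma^2\big(\langle m^0,h\rangle-h_v\big)\Big)
+\int m_v\,g_x\exp\big(g_x(\langle m,h\rangle-h_v)\big)\,d\nu,
\end{equation}
for $v\in C$, $x\in I$ and $h\in\mathbb R^C$. They take values in $(-\infty,\infty]$ and are finite for $x\in\Int\Phi$. The integrands need not be monotone in $x$. Monotonicity is restored by summing over $v$ with exponential weights adapted to the two points being compared.

\begin{lemma}\label{lem:comp}
For each $M<\infty$ there is $c>0$ with the following property. If $y<x$ lie in $I$ and $h,h'\in\mathbb R^C$ have oscillation at most $M$, then
\[
\max_{v\in C}\big(G_v(y,h')-G_v(x,h)\big)\ge c\,(x-y).
\]
\end{lemma}

\begin{proof}
Since $\xi$ and $\exp\xi$ have nonnegative covariance, every probability vector $\mu$ and every real vector $\xi$ satisfy
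\begin{equation}\label{eq:cov}
\sum_v\mu_v\exp(\xi_v)\big(1+\xi_v-\langle\mu,\xi\rangle\big)\ge\sum_v\mu_v\exp(\xi_v).
\end{equation}
Put $d=(h-h')/(x-y)$ and $h^s=h'+(s-y)d$ for $s\in[y,x]$. Each $h^s$ has oscillation at most $M$. Fix a mark for which $m$ is supported in $C$, and let
\[
\psi(s)=\sum_vm_v\exp(d_v)\,g_s\exp\big(g_s(\langle m,h^s\rangle-h^s_v)\big),\qquad\xi_v=d_v-g_sh^s_v.
\]
By \eqref{eq:g}, $\partial_s(g_sh_v^s)=g_s\xi_v$. Together with \eqref{eq:cov} this yields
\begin{align*}
-\psi'(s)&=g_s^2\exp\big(g_s\langle m,h^s\rangle\big)\sum_vm_v\exp(\xi_v)\big(1+\xi_v-\langle m,\xi\rangle\big)\\
&\ge\sum_v\exp(d_v)\,m_v\,g_s^2\exp(-M|g_s|).
\end{align*}
Let $\psi^0(s)$ be the sum of the first terms of $G_v(s,h^s)$ with the same weights $\exp(d_v)$. Again by \eqref{eq:cov},
\[
-(\psi^0)'(s)=\sigma^2\sum_vm^0_v\exp(d_v)\big(1+d_v-\langle m^0,d\rangle\big)\ge\sigma^2\sum_v\exp(d_v)\,m^0_v.
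\]
Integrating first in $s$ and then against $\nu$ gives
\[
\sum_v\exp(d_v)\big(G_v(y,h')-G_v(x,h)\big)\ge c\,(x-y)\sum_v\exp(d_v),
\]
where
\[
c=\min_{v\in C,\ s\in I}\Big(\sigma^2m^0_v+\int m_vg_s^2\exp(-M|g_s|)\,d\nu\Big).
\]
The expression minimized is continuous in $s$ and positive by Assumption~\ref{ass}, so $c>0$.
\end{proof}

Inequalities between vectors are understood componentwise.

\begin{theorem}\label{thm:herd}
Under Assumption~\ref{ass}, each cell $C$ has exactly one \emph{herd position} $x_C\in I$ for which some $h\in\mathbb R^C$ satisfies
\begin{equation}\label{eq:herd}
G(x_C,h)\ge0\ \text{ if }x_C>\lo,\qquad G(x_C,h)\le0\ \text{ if }x_C<\hi.
\end{equation}
It has the following properties.
\begin{enumerate}
\item[(i)] For any choice of equilibria $\pi^\alpha$ and all $v\in C$, we have $\pi^\alpha_v\to x_C$ as $\alpha\to\infty$. If $x_C\in\Int I$, then $\pi_v^\alpha=x_C+O(1/\alpha)$.
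\item[(ii)] Let $x\in I$ and $h\in\mathbb R^C$. If $G(x,h)\ge0$, then $x_C\ge x$. If $G(x,h)\le0$, then $x_C\le x$.
\item[(iii)] $\min_{v\in C}k_v\le x_C\le\max_{v\in C}k_v$.
\end{enumerate}
\end{theorem}

\begin{proof}
On $C$, write $\pi^\alpha=a^\alpha+h^\alpha/A$ with $a^\alpha=\min_C\pi^\alpha$. By Lemma~\ref{lem:spread}, every sequence $\alpha\to\infty$ has a subsequence along which $(a^\alpha,h^\alpha)\to(x,h)$. By \eqref{eq:g}, on $\{m_v>0\}$,
\[
\log R_v=A\sum_um_u\log\Big(1+g_{\pi^\alpha_v}\frac{h^\alpha_u-h^\alpha_v}A\Big)
=g_{a^\alpha}\big(\langle m,h^\alpha\rangle-h^\alpha_v\big)+O(1/A).
\]
If $x\in\Int\Phi$, the error is uniform in the mark, and so
\begin{equation}\label{eq:approx}
F(\pi^\alpha)=G(a^\alpha,h^\alpha)+O(1/A)\longrightarrow G(x,h).
\end{equation}
Then \eqref{eq:foc} shows that $(x,h)$ solves \eqref{eq:herd}. Otherwise $x=\lo$. The integrands in \eqref{eq:F} converge pointwise and are at least $-\Gamma\exp(\Gamma H)$. Fatou's lemma gives $G(x,h)\le\liminf F(\pi^\alpha)\le0$, which is again \eqref{eq:herd}.

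Let $(x_C,h')$ be any solution of \eqref{eq:herd}. If $G(x,h)\ge0$ and $x_C<x$, then $G(x_C,h')\le0$, contradicting Lemma~\ref{lem:comp}. The other half of (ii) follows in the same way. Applied to two solutions of \eqref{eq:herd}, this proves that $x_C$ is unique, and hence that $\pi^\alpha_v\to x_C$.

If $x_C\in\Int I$, then $G(x_C,h')=0$, and $F(\pi^\alpha)=0$ on $C$ for large $\alpha$. By \eqref{eq:approx} and Lemma~\ref{lem:comp}, $|a^\alpha-x_C|=O(1/A)$. This completes (i).

Finally, $G_v(x,0)=K_v(x)$. If $x=\min_Ck_v>\lo$, then $G(x,0)\ge0$, so $x_C\ge x$. The upper bound in (iii) is symmetric.
\end{proof}

\begin{remark}\label{rem:bias}
Suppose that $x_C\in\Int I$. Summing \eqref{eq:herd} over $C$ gives
\begin{equation}\label{eq:sum}
\sum_{v\in C}K_v(x_C)+\int g_{x_C}\Theta\,d\nu=0,\qquad
\Theta=\sum_{v\in C}m_v\Big(\exp\big(g_{x_C}(\langle m,h\rangle-h_v)\big)-1\Big).
\end{equation}
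Linearizing the exponential would give $\Theta=0$ and $x_C=k_C$, the counterpart of the common prior result in \cite{Sam,GM}. In fact $\Theta\ge0$ by Jensen's inequality. The herd is a Kelly investor who overestimates the intensity of those jumps before which its members disagree.
\end{remark}

\subsection{Two Jump Sizes}

Suppose that $\eta$ takes only the values $\etah$ and $\etal$, and let $p=\nu(\eta=\etah)/\nu(E)$. At these two values,
\begin{equation}\label{eq:gw}
g_x=\frac1{|\Phi|\,w(x)}\qquad\text{and}\qquad g_x=-\frac1{|\Phi|\,(1-w(x))},
\end{equation}
respectively. Thus $x$ is the Kelly position of someone who knows that a jump is coming and believes that it goes up with probability $w(x)$. Write $\logit w=\log(w/(1-w))$. For $s>0$, the R\'enyi divergence is
\[
D_{1+s}(P\|Q)=\frac1s\log\sum_zP(z)\Big(\frac{P(z)}{Q(z)}\Big)^s.
\]
Its limit as $s\downarrow0$ is the relative entropy $D_1(P\|Q)$.

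\begin{theorem}\label{thm:binary}
In this market, let every investor receive a nonzero signal before every jump. Given the direction $\pm$ of the jump, let the signals be independent with laws $P^i_\pm$, where $P^i_+$ and $P^i_-$ have the same support. Put
\[
b_i(w)=(1-w)\,D_{1+\frac{1-w}n}(P^i_+\|P^i_-)-w\,D_{1+\frac wn}(P^i_-\|P^i_+).
\]
Then the equation
\begin{equation}\label{eq:renyi}
\logit w=\logit p+\frac1{n+1}\sum_{i=1}^{n+1}b_i(w)
\end{equation}
has a unique root $w^\circ\in(0,1)$. The states with nonzero signals form one cell $C$, and $w(x_C)$ is the point of $w(I)$ nearest to $w^\circ$.
\end{theorem}

\begin{proof}
Any two nonzero signals of different investors occur together before jumps of either sign. So Assumption~\ref{ass} holds and $C$ is a cell. With $L^i=\log(P^i_+/P^i_-)$, and $\mathbb E^i_\pm$ denoting expectation under $P^i_\pm$,
\[
b_i(w)=n\log\mathbb E^i_+\exp\big((1-w)L^i/n\big)-n\log\mathbb E^i_-\exp\big(-wL^i/n\big).
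\]
The functions $s\mapsto\log\mathbb E^i_\pm\exp(\pm sL^i)$ are convex and have nonnegative derivative at $0$. Hence $b_i$ is bounded and nonincreasing, and \eqref{eq:renyi} has exactly one root.

Fix $x\in I$, write $w=w(x)$, and put
\[
y^i(z)=L^i(z)-\frac{b_i(w)}{n+1},\qquad h_{(i,z)}=\frac{n+1}n\,|\Phi|\,w(1-w)\,y^i(z).
\]
Then $G_{(i,z)}(x,h)$ is the difference of two positive terms, one for each direction of the jump. By \eqref{eq:gw} and conditional independence, the logarithm of their ratio is
\[
\logit p-\logit w+L^i(z)-y^i(z)+\sum_{j\ne i}\log\frac{\mathbb E^j_+\exp((1-w)y^j/n)}{\mathbb E^j_-\exp(-wy^j/n)}.
\]
The $j$th summand equals $\frac1n\big(b_j-\frac{b_j}{n+1}\big)=\frac{b_j}{n+1}$. The whole expression is therefore
\[
\logit p-\logit w+\frac1{n+1}\sum_jb_j(w),
\]
whatever $(i,z)$ is. So all components of $G(x,h)$ have the sign of $w^\circ-w(x)$, and Theorem~\ref{thm:herd}(ii) gives the claim.
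\end{proof}

\section{The Mean Field Game}\label{sec:mf}

We now carry the results over to a continuum of investors. We then examine how the herd responds to small departures from public information.

\subsection{The Representative Investor}

As in \cite{BS}, a mark has a common part, which determines the jump, and an independent idiosyncratic part. From now on $e$ denotes the common part and $\nu$ its intensity. There are finitely many types $\mathtt t$ with population shares $p^{\mathtt t}>0$. They differ only in their signals and initial wealth. The benchmark is $\bar X_T=\exp\mathbb E[\log X_T\mid\mathcal F^0_T]$, where $\mathcal F^0$ is generated by $W$ and the common marks. An equilibrium is a signal-driven strategy that is a best response to the benchmark it generates.

Let $P^{\mathtt t}(z\mid e)$ be the probability that type $\mathtt t$ sees $z$ at the common mark $e$. Every such kernel on a finite set can be realized with a uniform idiosyncratic mark. The information states are now pairs $(\mathtt t,z)$, and we replace \eqref{eq:data} by
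\begin{equation}\label{eq:datamf}
m_{(\mathtt t,z)}(e)=p^{\mathtt t}P^{\mathtt t}(z\mid e),\qquad m^0_{(\mathtt t,z)}=p^{\mathtt t}\one_{\{z=0\}},\qquad A=\alpha-1.
\end{equation}

\begin{theorem}\label{thm:mf}
With the data \eqref{eq:datamf}, Lemma~\ref{lem:foc} holds for the mean field game. Under Assumption~\ref{ass}, so do Lemmas~\ref{lem:spread} and~\ref{lem:comp} and Theorem~\ref{thm:herd}.

Suppose in particular that jumps take two values and that $P^{\mathtt t}(\cdot\mid e)=P^{\mathtt t}_\pm$ depends only on their direction, where $P^{\mathtt t}_+$ and $P^{\mathtt t}_-$ have the same support, not containing $0$. Then the conclusion of Theorem~\ref{thm:binary} holds with \eqref{eq:renyi} replaced by
\begin{equation}\label{eq:kl}
\logit w=\logit p+(1-w)D_+-wD_-,\qquad D_\pm=\sum_{\mathtt t}p^{\mathtt t}D_1(P^{\mathtt t}_\pm\|P^{\mathtt t}_\mp).
\end{equation}
\end{theorem}

\begin{proof}
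Conditioning $\log X$ on the common noise shows that $\bar X$ has constant drift, volatility $\sigma\langle m^0,\pi\rangle$ and jump factor $J=\prod_u(1+\pi_u\eta)^{m_u}$. The proof of Lemma~\ref{lem:foc} then applies, now with $p^{\mathtt t}f_z'(\pi_v)=F_v(\pi)$ for $v=(\mathtt t,z)$. Subsection~\ref{sec:limit} uses only \eqref{eq:foc}, Assumption~\ref{ass} and the fact that $m$ and $m^0$ are probability vectors.

For the last claim, let $h_{(\mathtt t,z)}=|\Phi|w(1-w)\log(P_+^{\mathtt t}(z)/P_-^{\mathtt t}(z))$ with $w=w(x)$. Before a jump in direction $\pm$ we have $\langle m,h\rangle=\pm|\Phi|w(1-w)D_\pm$. By \eqref{eq:gw}, the logarithm of the ratio of the two terms of $G_v(x,h)$ is $\logit p-\logit w+(1-w)D_+-wD_-$ for every $v$ in the cell. This decreases strictly from $\infty$ to $-\infty$, and Theorem~\ref{thm:herd}(ii) applies as before.
\end{proof}

In the rest of this section there is one type, and we identify information states with signals.

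\subsection{Almost Public Signals}

Let $s:E\to\mathcal S$ be a public message, where the finite set $\mathcal S$ may contain $0$. Each investor misreads it with probability $\varepsilon$, independently of the others, and then draws her signal from a law $q(e)$. Thus
\begin{equation}\label{eq:misread}
m(e)=(1-\varepsilon)\delta_{s(e)}+\varepsilon q(e).
\end{equation}
In this subsection $K_z$ and $k_z$ refer to $\varepsilon=0$, for which $\pi_z=k_z$ is an equilibrium at every $\alpha$. Put $k_*=\min_{\mathcal S}k_z$ and $k^*=\max_{\mathcal S}k_z$, and let $x_{\rm mid}$ be the midpoint of $\Phi$.

\begin{theorem}\label{thm:public}
Suppose that, for each $z\in\mathcal S$, we have $q_z>0$ everywhere, $\nu(s=z)>0$, and $\eta$ has essential bounds $\etal$ and $\etah$ on $\{s=z\}$. Let $\alpha\to\infty$ and $\varepsilon\downarrow0$ with $\varepsilon^{1/\alpha}\to\varrho\in[0,1]$. Then any corresponding equilibria $\pi$ satisfy the following, for all $z\in\mathcal S$.
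\begin{enumerate}
\item[(i)] If $\varrho<1$, then $w(\pi_z)\to\med(\underline w,w(k_z),\overline w)$, where $(\underline w,\overline w)$ is the unique solution of
\begin{equation}\label{eq:band}
\underline w=\varrho\min\{w(k^*),\overline w\},\qquad1-\overline w=\varrho\min\{1-w(k_*),1-\underline w\}.
\end{equation}
\item[(ii)] If $\varrho=1$, then $\pi_z\to\med(k_*,x_{\rm mid},k^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Lambda=\log(1/\varepsilon)$, so that $\Lambda/A\to-\log\varrho$. Let $a=\min_{\mathcal S}\pi$ and $b=\max_{\mathcal S}\pi$. It suffices to treat a subsequence along which $a$ and $b$ are attained at fixed signals $\underline z$ and $\overline z$, and $\pi$ converges. We mark limits with a hat. For a jump size $y$ put
\[
\ell(y)=\Big|\log\frac{1+by}{1+ay}\Big|=\int_a^b\frac{|y|}{1+xy}\,dx.
\]
This is nondecreasing in $|y|$ on either side of $0$.

\emph{Step 1: the spread cannot be too large.} We claim that
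\begin{equation}\label{eq:upper}
\limsup\frac A\Lambda\,\ell(y)\le1\qquad\text{for all }y\in(\etal,\etah).
\end{equation}
Only indices with $a<b$ matter, and for these $F_{\underline z}\le0\le F_{\overline z}$. Let $y>0$. Since $R_{\underline z}\le1$ on $\{\eta<0\}$, the contribution of $\{\eta>0\}$ to $F_{\underline z}$ is bounded. The set $\{s=\overline z,\ \eta>y\}$ has positive measure, and on it
\[
m_{\underline z}\ge\varepsilon q_{\underline z},\qquad g_a\ge\frac y{1+\hi y},\qquad R_{\underline z}\ge\exp\big((1-\varepsilon)A\ell(y)\big).
\]
Hence $\varepsilon\exp((1-\varepsilon)A\ell(y))$ is bounded, which gives \eqref{eq:upper}. For $y<0$, argue in the same way from $F_{\overline z}\ge0$, using $R_{\overline z}\le1$ on $\{\eta>0\}$ and the set $\{s=\underline z,\ \eta<y\}$. In particular,
\begin{equation}\label{eq:small}
A(b-a)=O(\Lambda)\qquad\text{and}\qquad\varepsilon A(b-a)\to0.
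\end{equation}

\emph{Step 2: a departure from the Kelly position requires a large spread.} We claim that
\begin{align}
\hat\pi_z<k_z&\quad\Longrightarrow\quad\liminf\frac A\Lambda\log\frac{1-w(a)}{1-w(\pi_z)}\ge1,\label{eq:down}\\
\hat\pi_z>k_z&\quad\Longrightarrow\quad\liminf\frac A\Lambda\log\frac{w(b)}{w(\pi_z)}\ge1.\label{eq:up}
\end{align}
Write
\[
F_z=\Big[\one_{\{z=0\}}(\kappa-r-\sigma^2\pi_z)+(1-\varepsilon)\int_{\{s=z\}}g_{\pi_z}R_z\,d\nu\Big]+\varepsilon\int q_zg_{\pi_z}R_z\,d\nu.
\]
On $\{s=z\}$ we have $|\log R_z|\le\varepsilon A(b-a)\Gamma|\eta|$. By \eqref{eq:small} this tends to $0$, uniformly where $\eta<0$. By Fatou's lemma, the lower limit of the bracket is at least $K_z(\hat\pi_z)$.

If $\hat\pi_z<k_z$, then $K_z(\hat\pi_z)>0$, while eventually $F_z\le0$. So the last term of $F_z$ is eventually below a negative constant. On $\{\eta<0\}$,
\[
|g_{\pi_z}|R_z\le\Gamma\Big(\frac{1+a\etal}{1+\pi_z\etal}\Big)^A=\Gamma\Big(\frac{1-w(a)}{1-w(\pi_z)}\Big)^A,
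\]
and \eqref{eq:down} follows.

If $\hat\pi_z>k_z$, then $\hat\pi_z\in\Int\Phi$, so eventually $|g_{\pi_z}|\le c$ for a constant $c$. By \eqref{eq:g}, $R_z\le\exp(c\,\varepsilon A(b-a))$ on $\{s=z\}$. The bracket therefore converges to $K_z(\hat\pi_z)<0$, while eventually $F_z\ge0$. On $\{\eta>0\}$ we have $g_{\pi_z}R_z\le c\,(w(b)/w(\pi_z))^A$, and \eqref{eq:up} follows.

\emph{Step 3: the case $\varrho<1$.} Define $\underline w=\varrho w(\hat b)$ and $\overline w=1-\varrho(1-w(\hat a))$. Pass to the limit in \eqref{eq:upper}, and then let $y\uparrow\etah$ and $y\downarrow\etal$. This gives
\[
\underline w\le w(\hat a)\le w(\hat b)\le\overline w.
\]
By \eqref{eq:down}, $\hat\pi_z<k_z$ forces $w(\hat\pi_z)=\overline w$. By \eqref{eq:up}, $\hat\pi_z>k_z$ forces $w(\hat\pi_z)=\underline w$. Hence $w(\hat\pi_z)=\med(\underline w,w(k_z),\overline w)$. Maximizing over $z$ gives
\[
w(\hat b)=\max\big\{\varrho w(\hat b),\min\{w(k^*),\overline w\}\big\}.
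\]
As $\varrho<1$ and all terms are nonnegative, $w(\hat b)=\min\{w(k^*),\overline w\}$. Likewise $1-w(\hat a)=\min\{1-w(k_*),1-\underline w\}$. So \eqref{eq:band} holds. It has only one solution, because it is the fixed point equation of a $\varrho$-contraction in the maximum norm.

\emph{Step 4: the case $\varrho=1$.} Now $\Lambda/A\to0$, so by \eqref{eq:small} all $\hat\pi_z$ equal one number $x$. The conclusion of \eqref{eq:down} fails for $\underline z$, and that of \eqref{eq:up} fails for $\overline z$. Hence $k_*\le x\le k^*$.

If $x<k^*$, then \eqref{eq:down} gives $\liminf A\ell(\etal)/\Lambda\ge1$. Comparing with \eqref{eq:upper} and using $a,b\to x$, we obtain for $0<y<\etah$
\[
1\ge\lim\frac{\ell(y)}{\ell(\etal)}=\frac{|\Phi|(1-w(x))}{x+1/y}.
\]
Letting $y\uparrow\etah$ gives $w(x)\ge1/2$, that is, $x\ge x_{\rm mid}$. If $x>k_*$, then \eqref{eq:up} and \eqref{eq:upper} give for $\etal<y<0$
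\[
1\ge\lim\frac{\ell(y)}{\log(w(b)/w(a))}=\frac{|\Phi|\,w(x)}{-1/y-x}.
\]
Letting $y\downarrow\etal$ gives $x\le x_{\rm mid}$. These two implications identify $x\in[k_*,k^*]$ as $\med(k_*,x_{\rm mid},k^*)$.
\end{proof}

The midpoint has a simple meaning. Below it, lagging slightly behind one's peers in the best jump costs more log wealth than being equally far ahead of them in the worst jump. Investors with bad news, who may have misread good news, are then pulled up. Above the midpoint the pull is reversed.

\subsection{The Range of Herd Positions}

Theorem~\ref{thm:herd}(iii) bounds the herd position using only what each investor knows about prices. We show that these bounds cannot be improved.

Fix a kernel $m$ on a finite set $\mathcal S$, with $m_z(e)>0$ for all $z$ and $e$. Let $k_*$ and $k^*$ be its extreme Kelly positions on $\mathcal S$. For $\varepsilon_\pm\in(0,1]$ put $\varepsilon(e)=\varepsilon_+\one_{\{\eta>0\}}+\varepsilon_-\one_{\{\eta\le0\}}$, and enlarge the common mark as follows. With probability $\varepsilon(e)$, investors draw their signals independently from $m(e)$. Otherwise one signal is drawn from $m(e)$ and shown to everybody. The joint intensity of the jump and an investor's own signal does not depend on $\varepsilon_\pm$.

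\begin{theorem}\label{thm:range}
For every $x\in(k_*,k^*)$ and every $\varepsilon_0\in(0,1]$, there are $\varepsilon_\pm\in(0,\varepsilon_0]$ for which $\mathcal S$ is a cell with herd position $x$.
\end{theorem}

\begin{proof}
For all $\varepsilon_\pm>0$, Assumption~\ref{ass} holds, $\mathcal S$ is a cell, and
\[
G_z(x,h)=K_z(x)+\int\varepsilon\,m_zg_x\Big(\exp\big(g_x(\langle m,h\rangle-h_z)\big)-1\Big)d\nu.
\]
As $x\in\Int I$, the function $g_x$ is bounded. Choose $z^*$ with $k_{z^*}=k^*$, so that $K_{z^*}(x)>0$, and let $h=M\one_{\{z^*\}}$ with $M>0$.

First choose $\varepsilon_+\le\varepsilon_0$ with $\varepsilon_+\int|g_x|\,d\nu<K_{z^*}(x)/2$. Upward jumps then contribute at least $-K_{z^*}(x)/2$ to the integral in $G_{z^*}$, for every $M$. For $z\ne z^*$ the integrand is nonnegative, and on $\{\eta>0\}$ it increases to infinity with $M$. So we can fix $M$ such that $G_z(x,h)\ge0$ for all $z\ne z^*$ and all $\varepsilon_-$. Finally, choose $\varepsilon_-\le\varepsilon_0$ so small that $G_{z^*}(x,h)\ge0$. By Theorem~\ref{thm:herd}(ii), the herd position for this pair is at least $x$. The symmetric construction, with $h=-M\one_{\{z_*\}}$ for a signal with $k_{z_*}=k_*$, gives a pair whose herd position is at most $x$.

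By the intermediate value theorem, it remains to show that the herd position is continuous on $(0,\varepsilon_0]^2$. Take a sequence of pairs converging in this set. The solutions of \eqref{eq:herd} constructed in Theorem~\ref{thm:herd} satisfy $0\le h\le H$. We can choose $H$ uniformly along the sequence, since the pair enters the proof of Lemma~\ref{lem:spread} only through a factor $\varepsilon_+$ in $\nu(B)$. Every limit point of these solutions solves \eqref{eq:herd} for the limiting pair, by dominated convergence in $\Int\Phi$ and by Fatou's lemma at $\lo$. Uniqueness of the herd position gives continuity.
\end{proof}

\section{Case Studies and Financial-Economic Discussion}\label{sec:case}

We stay in the mean field game and ask what the herd's bias costs and which way it points.

\subsection{Better Signals, Lower Growth}

The \emph{growth rate} of the population is $T^{-1}\mathbb E\log(\bar X_T/\bar X_0)$.

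\begin{corollary}\label{cor:growth}
In the two-valued setting of Theorem~\ref{thm:mf}, suppose that $D_+=D_-=D$, that $p\ne1/2$, and that $w(I)$ contains $p$ and $1/2$. As $D$ increases from $0$ to $\infty$, the herd's belief $w=w(x_C)$ moves strictly monotonically from $p$ to $1/2$. The limit of the equilibrium growth rate as $\alpha\to\infty$ is strictly decreasing in $D$. It falls short of its value for uninformative signals by
\[
\nu(E)\Big(p\log\frac pw+(1-p)\log\frac{1-p}{1-w}\Big).
\]
\end{corollary}

\begin{proof}
Equation \eqref{eq:kl} reads $D=(\logit w-\logit p)/(1-2w)$. The right-hand side increases strictly from $0$ to $\infty$ as $w$ moves from $p$ to $1/2$. The no-signal states form a separate cell, whose herd position does not depend on $D$. At an upward jump $1+x\eta$ is a constant multiple of $w(x)$, and at a downward jump it is a constant multiple of $1-w(x)$. So the limiting growth rate is a constant plus $\nu(E)(p\log w+(1-p)\log(1-w))$, which decreases strictly as $w$ moves away from $p$.
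\end{proof}

With very precise signals of this symmetric kind, the herd thus disregards both its signals and the prior. It invests as if each jump were a fair coin toss.

The bias is visible at moderate risk aversion. Let $r=\kappa=0$ and $I=[-1,5]$. Let jumps be $+90\%$ with probability $0.1$ and $-10\%$ otherwise. The stock is a martingale, so its Kelly position without signals is $0$. Each investor independently receives good or bad news, which matches the direction of the jump with probability $0.9$. By \eqref{eq:gw}, the equations $F=0$ reduce to
\[
\logit w(\pi_{\rm good/bad})=y\pm\frac{\log9}\alpha,\qquad
y=-\log9+0.8\,(\alpha-1)\log\frac{9^{1/\alpha}+\exp y}{1+9^{1/\alpha}\exp y}.
\]
Solving this equation and \eqref{eq:kl} numerically gives the following rounded values.

\begin{center}
\begin{tabular}{lrrrrr}
\toprule
&Kelly&$\alpha=2$&$\alpha=4$&$\alpha=10$&$\alpha=\infty$\\
\midrule
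position after good news&$4.44$&$2.99$&$2.19$&$1.71$&$1.40$\\
position after bad news&$-0.98$&$-0.43$&$0.26$&$0.89$&$1.40$\\
expected log growth per jump&$0.146$&$0.115$&$0.056$&$-0.002$&$-0.054$\\
\bottomrule
\end{tabular}
\end{center}

If the same signal were public, the Kelly column would be an equilibrium for every $\alpha$. With private signals, investors at $\alpha=4$ already buy after bad news, when the expected jump is about $-8.8\%$. At $\alpha=10$ the entire growth advantage of being informed is gone.

\subsection{Weak Signals and Skewness}

The bias is not special to two jump sizes. Consider one type and a set $\mathcal S$ of nonzero signals with
\[
m_z(e)=q_z\big(1+\delta\beta_z(e)\big).
\]
Here $q$ is a strictly positive probability vector, and the functions $\beta_z$ are bounded with $\sum_zq_z\beta_z=0$. For small $\delta$, Assumption~\ref{ass} holds and $\mathcal S$ is a cell. Its Kelly position $k=k_{\mathcal S}$ does not depend on $\delta$.

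\begin{proposition}
Suppose that $k\in\Int I$, and let $M_j=\int g_k^j\,d\nu$. As $\delta\to0$,
\[
x_{\mathcal S}=k+\frac{M_3}{2M_2}\sum_zq_z(k_z-k)^2+O(\delta^3).
\]
\end{proposition}

\begin{proof}
We have $M_1=0$. Put $t_z=M_2^{-1}\int\beta_zg_k\,d\nu$, so that $\langle q,t\rangle=0$. The equation $K_z(k_z)=0$ gives $k_z=k+\delta t_z+O(\delta^2)$.

Restrict $h$ to $\langle q,h\rangle=0$. The map $G$ is smooth near $(\delta,x,h)=(0,k,0)$ and vanishes there. The linear part of $G_z$ is $q_zM_2(\delta t_z-(x-k)-h_z)$, and this is invertible in $(x,h)$. The implicit function theorem gives a zero of $G$ with $x=k+O(\delta^2)$ and $h=\delta t+O(\delta^2)$. By Theorem~\ref{thm:mf}, $x=x_{\mathcal S}$. In \eqref{eq:sum} we then have $\Theta=\frac12\delta^2g_k^2\sum_zq_zt_z^2+O(\delta^3)$, uniformly in the mark. Hence
\[
0=-M_2(x_{\mathcal S}-k)+\tfrac12M_3\,\delta^2\sum_zq_zt_z^2+O(\delta^3).\qedhere
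\]
\end{proof}

To leading order, the herd buys too much of a stock whose marginal jump return is positively skewed, and too little of one with negative skew. The size of the bias is proportional to the variance of individual views.

\subsection{What Others Know}

The reference economy of \cite{BS} has $\theta=1$, identical investors, log-normal jumps and seven signal values, each of which is possible before every jump. It satisfies Assumption~\ref{ass} and has a single cell. By Theorem~\ref{thm:mf}, all seven positions merge as $\alpha\to\infty$, including the one held between jumps.

By Theorem~\ref{thm:range}, the quality and frequency of signals do not determine where the positions merge. With both held fixed, the correlation between investors' signals can put the limit anywhere in $(k_*,k^*)$. Since $\Phi=[0,1]$ in this market, Theorem~\ref{thm:public}(ii) has a particularly simple form. Whenever $k_*\le1/2\le k^*$, an almost public signal leads the herd to hold half its wealth in the stock. The drift, the volatility and the jump intensity enter only through these two inequalities.

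In this limit, an investor's own information about prices thus fixes only an interval, and what the others know decides where in that interval she invests. We have shown this for signal-driven equilibria with one stock, a common risk aversion and purely relative concerns. Lemma~\ref{lem:comp} uses both the common stock and the common risk aversion, and we make no claim about the limit without them.

\end{document}
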